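\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\CD}{\mathcal D}
\newcommand{\mf}{\mathfrak}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dfl}{dynamic feedback linearizable}

\begin{document}

\title[Linearization of Invariant Driftless Systems]{Dynamic Feedback Linearization of Invariant Driftless Systems: an Obstruction and Three Classifications}
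\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz and Vassiliou ask what can be deduced about the dynamic feedback linearization of control systems with many symmetries. We give an obstruction to local dynamic feedback linearization which depends only on the symbol algebra of a regular distribution. It holds for any number of controls and for compensators of any dimension. Combining it with symmetry reduction, we decide linearizability in three classes of bracket generating, left-invariant, driftless systems.
(1) The canonical system on the Iwasawa group of a noncompact real semisimple Lie algebra is linearizable exactly when the restricted root system has no component $G_2$, $F_4$ or $E_8$.
(2) If all orthogonal transformations of the controls extend to automorphisms, the system is linearizable exactly when it has step at most two.
(3) If the group is metabelian and the controls can be rescaled independently by automorphisms, the system is linearizable exactly when an associated directed graph has no cycle.
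As consequences, we find two invariant systems with the same complexification of which one is flat and the other is not linearizable, and flat systems on $U(n)$, $n\ge3$, with no static feedback linearizable quotient by a control admissible subgroup.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Symmetry is one of the few systematic sources of dynamic feedback linearizations. Clelland, Klotz and Vassiliou \cite{CKV} construct them from static feedback linearizable quotients, and Klotz and Vassiliou \cite{KV} analyse when such quotients occur. The latter paper observes that the PVTOL aircraft is an invariant system on a Lie group. It closes by asking which Lie groups are favourable to linearization, whether dimension alone decides this, and what a large symmetry group implies about dynamic feedback linearization.

The last question requires necessary conditions as well as sufficient ones. These are hard to obtain because the dimension of a compensator is not bounded in advance. Our first result, Theorem \ref{obstruction}, is such a condition. If a driftless system with a regular bracket flag is \dfl, then on some open set a dense set of velocities $U$ admits a control direction $\xi$, independent of $U$, with
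\[
[\xi,(\ad U)^j\xi]=0\qquad\text{for all } j\ge1
\]
in the symbol algebra. With a construction from quotients by abelian groups, this gives complete answers for three kinds of large symmetry: a semisimple group (Theorem \ref{iwasawa}), the orthogonal group of the controls (Theorem \ref{rotations}) and, on metabelian groups, the scalings of the controls (Theorem \ref{scalings}).

The deepest case is the first. Every noncompact real semisimple Lie algebra $\g$ acts on a canonical driftless system, which is left-invariant on the Iwasawa group $N$. For $\mf{sl}(4,\R)$ this is the PVTOL up to the choice of time parameter, and for split $G_2$ it is a prolongation of Hilbert's equation $z'=(y'')^2$. We show that it is \dfl\ if and only if the \emph{restricted} root system of $\g$ has no component $G_2$, $F_4$ or $E_8$. The real structure matters in both directions. The algebras $\mf e_{6(2)}$ and $\mf e_{7(-5)}$ give systems that are not linearizable although their complexifications are flat. The non-reduced root systems need separate constructions, one of which uses an additional moving frame as its compensator.

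\subsection{Outline of Paper}
\begin{itemize}
\item Section \ref{setting} fixes terminology.
\item Section \ref{obstructionSect} proves the obstruction. No symmetry is assumed there.
\item Section \ref{abelianSect} lifts flat outputs from quotients by abelian normal subgroups.
\item Section \ref{isotropySect} treats rotations and scalings of the controls.
\item Section \ref{iwasawaSect} treats the real semisimple Lie algebras.
\item Section \ref{examples} returns to the PVTOL and to the questions of \cite{KV}.
\end{itemize}

\subsection{Relation to Other Work}
Hilbert \cite{Hi} proved that $z'=(y'')^2$ has no general solution free of integrals. Driftless systems with two controls were settled by Cartan \cite{Ca}; see Martin and Rouchon \cite{MR}. For more controls the standard necessary condition is the ruled manifold criterion of Sluis \cite{Sl} and Rouchon \cite{Ro}, but the velocity set of a driftless system is always ruled. Our proof begins, as those of Hilbert, Sluis and Rouchon do, with the highest derivative in a parametrization. It then follows the lower derivatives through the bracket flag. Recent multi-input tests such as \cite{Le,HGS} concern linearization by prolongations, whereas the compensators here are arbitrary.

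Section \ref{abelianSect} is in the spirit of cascade feedback linearization \cite{CKV} and rests on Brunovsk\'y's normal form \cite{Bru}. The distributions attached to semisimple Lie algebras are studied in \cite{Ya} and are written as Monge equations in \cite{ANN}. Their holomorphic integral curves arise in twistor theory, where Burstall and Guest \cite{BG} obtain them by repeated integration. Formulas without integration are classical for $SL(n)$. They are due to Bryant \cite{Bry} for the twistor space of $S^4$ and to Ferreira, Sim\~oes and Wood \cite{FSW} for the orthogonal groups. We claim no novelty for these cases, for split $G_2$, or for the elementary step-two case of Corollary \ref{graded}.

\section{Explicit Solutions and Invariant Systems}\label{setting}

Consider a smooth control system $\dot x=f(t,x,u)$ on a state manifold $X$, with $m$ controls and $\partial f/\partial u$ of rank $m$. As in \cite{CKV}, all notions are local: a system has a property if it has it on some nonempty open set of jets of trajectories. A negative statement therefore excludes every open set.

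\begin{defn}
A \emph{formula} is a smooth map $\phi$ from an open subset of some $J^r(\R,\R^p)$ to $X$ such that $t\mapsto\phi(j^ry(t))$ is a trajectory for every function $y$ for which it is defined. It is \emph{submersive} if the induced map $(t,x,u)$ on $J^{r+1}(\R,\R^p)$ is a submersion at some point. The system is \emph{explicitly integrable} if its generic trajectories are given locally by a submersive formula with $p=m$. It is \emph{flat} if, in addition, $y$ is a function of a finite jet of the trajectory.
\end{defn}

By \cite[Proposition 2.1]{CKV}, a system is explicitly integrable if and only if it is \dfl. The feedback is required to be regular, but it may be time-varying and need not be endogenous.

If $f$ is rational and autonomous, the rational functions of $x,u,\dot u,\dots$ form a differential field of differential transcendence degree $m$. We call the system \emph{rationally flat} if this field is differentially generated over $\R$ by $m$ elements. These elements are then flat outputs on a dense open set \cite{FLMR}.

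Let $G$ be a Lie group and $\fd$ a subspace which generates its Lie algebra. The \emph{invariant system} $(G,\fd)$ is
\[
g^{-1}\dot g\in\fd .
\]
A submersive formula for $(G,\fd)$ projects to a submersive formula for the invariant system induced on any quotient group.

\section{An Obstruction in the Symbol Algebra}\label{obstructionSect}

Let $\K=\R$ or $\C$, and let $\CD\subset TX$ be a smooth distribution, holomorphic if $\K=\C$. Time is real in both cases. Put $\CD^0=0$, $\CD^1=\CD$ and $\CD^{j+1}=\CD^j+[\CD,\CD^j]$ for $j\ge1$. We call $\CD$ \emph{regular} if these have constant rank. The \emph{symbol algebra} at $x$ is then the graded Lie algebra $\bigoplus_j\CD^j_x/\CD^{j-1}_x$.

\begin{defn}
A nonzero vector $U\in\CD_x$ is \emph{rigid} if every $\xi\in\CD_x$ that satisfies
\begin{equation}\label{goursat}
[\xi,(\ad U)^j\xi]=0\qquad\text{for all }j\ge1
\end{equation}
in the symbol algebra belongs to $\K U$.
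\end{defn}

\begin{thm}\label{obstruction}
Let $\CD$ be regular. On an open set where its velocity is rigid, any formula for $\dot x\in\CD$ has rank at most $\dim_\R\K$. Hence, if $\dim_\K X>1$ and the rigid vectors contain a dense open subset of $\CD$, the system has no submersive formula and is not \dfl.
\end{thm}

\begin{proof}
Choose a local frame adapted to the flag, and let $\omega$ be the dual coframe, with values in $V=\K^{\dim_\K X}$. The subspaces $\fd^j=\omega(\CD^j)$ of $V$ are constant. The structure functions of the frame define a skew bracket on $V$, depending on the point. It satisfies $[\fd^1,\fd^j]\subset\fd^{j+1}$ and induces the bracket of the symbol algebra.

Pull $\omega$ back to $J^\infty(\R,\R^p)$ by the formula. For any vector fields $Y,Z$,
\begin{equation}\label{MC}
\omega([Y,Z])=Y\omega(Z)-Z\omega(Y)+[\omega(Y),\omega(Z)].
\end{equation}
If $\K=\C$ we extend $\omega$ complex linearly, and \eqref{MC} holds for complex vector fields.

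Let $D$ be the total derivative, so that $U=\omega(D)\in\fd^1$ is the velocity. Fix one of the $p$ functions, with jet coordinates $y_0,y_1,\dots$. Put $\partial_k=\partial/\partial y_k$ and $X_k=\omega(\partial_k)$, both being zero for $k<0$. Since $[\partial_k,D]=\partial_{k-1}$ and $[\partial_k,\partial_l]=0$, equation \eqref{MC} gives
\begin{align}
X_{k-1}&=\partial_kU-DX_k-[U,X_k],\label{recursion}\\
[X_k,X_l]&=\partial_lX_k-\partial_kX_l.\label{commute}
\end{align}
We claim that, after shrinking the open set, every $X_k$ lies in $\K U$. Unless all $X_k$ vanish, we may assume that $X_k=0$ for $k>s$ and that $\xi=X_s$ is nowhere zero.

\emph{The highest derivative.} By \eqref{recursion}, $\xi=\partial_{s+1}U\in\fd^1$, and by induction
\[
X_{s-j}\in\fd^{j+1},\qquad X_{s-j}\equiv(-\ad U)^j\xi\pmod{\fd^j}.
\]
The right side of \eqref{commute} shows that $[X_s,X_{s-j}]\in\fd^{j+1}$. Its class in $\fd^{j+2}/\fd^{j+1}$ therefore vanishes, and this is \eqref{goursat}. By rigidity $\xi=\lambda U$, where $\lambda$ is smooth and nowhere zero.

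\emph{The lower derivatives.} The vector field $Z=D-\lambda^{-1}\partial_s$ satisfies $\omega(Z)=0$. Applying \eqref{MC} to $\partial_k$ and $Z$ gives
\[
X_{k-1}=\partial_k(\lambda^{-1})\,\xi-ZX_k .
\]
Descending from $k=s$, we find $X_k\in\fd^1$ for all $k$. Then \eqref{recursion} gives $[U,X_k]\in\fd^1$, so $X_k$ commutes with $U$ in the symbol algebra. Thus $X_k$ satisfies \eqref{goursat} and lies in $\K U$, as claimed.

Repeat this for each of the $p$ functions. The fields $\partial_k$ of all these functions, together with $D$, span the tangent spaces of the jet space, so $\omega$ takes its values in $\K U$. This proves the rank bound on a dense subset of the given open set, and therefore on all of it.

The velocities of a submersive formula fill an open subset of $\CD$. Under the hypothesis of the second statement, the formula would be a submersion on an open set where its velocity is rigid, which is impossible.
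\end{proof}

\begin{rem}
The theorem applies to a control-affine system $\dot x=f+\sum u^ag_a$ through the distribution $\operatorname{span}\{\partial_t+f,g_1,\dots,g_m\}$ on $\R\times X$.
\end{rem}

\section{Quotients by Abelian Normal Subgroups}\label{abelianSect}

The first lemma is Brunovsk\'y's construction over a differential field.

\begin{lem}\label{linear}
Let $(K,D)$ be a differential field with constants $\R$, and let $V$ be a finite-dimensional real vector space. Let $a\in K\otimes V$, and let $W\subset K\otimes V$ be a subspace of dimension $k$ that is not contained in $K\otimes V'$ for any proper subspace $V'\subset V$. Then the field of the system $\dot v\in a+W$ is differentially generated over $K$ by $k$ elements.
\end{lem}

\begin{proof}
Put $W_0=0$ and $W_j=W+DW+\dots+D^{j-1}W$. The union of the $W_j$ is stable under $D$. Its reduced echelon basis is therefore constant, so the union is $K\otimes V$.

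Let $\Lambda_j$ be the annihilator of $W_j$. For $j\ge1$ we have $\Lambda_{j+1}=\{\lambda\in\Lambda_j:D\lambda\in\Lambda_j\}$, so $D$ induces injective $K$-linear maps $\Lambda_j/\Lambda_{j+1}\to\Lambda_{j-1}/\Lambda_j$. Since $\dim\Lambda_0/\Lambda_1=k$, we can choose $\lambda_i\in\Lambda_{n_i}$, $1\le i\le k$, so that the $D^j\lambda_i$ with $0\le j\le n_i$ form a basis of $K\otimes V^*$.

For $\lambda\in\Lambda_1$ the system gives $D(\lambda(v))=(D\lambda)(v)+\lambda(a)$. Hence $y_i=\lambda_i(v)$ satisfies $D^jy_i-(D^j\lambda_i)(v)\in K$ for $j\le n_i$. These equations determine $v$.
\end{proof}

In the rest of this section $N$ is a simply connected nilpotent Lie group, in exponential coordinates, with Lie algebra $\n$.

\begin{prop}\label{lift}
Let $\fa\subset\n$ be an abelian ideal and let $(\bar N,\bar\fd)$ be a rationally flat invariant system on $\bar N=N/\exp\fa$. Consider the system
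\[
n^{-1}\dot n\in c(\bar u)+\mf w(\bar u),\qquad\bar u\in\bar\fd,
\]
where $c(\bar u)\in\n$ is a lift of $\bar u$ and $\mf w(\bar u)\subset\fa$ is a subspace, both rational in $\bar u$. If the spaces $\mf w(\bar u)$, for generic $\bar u$, together generate $\fa$ as an ideal, then this system is rationally flat.
\end{prop}

\begin{proof}
Write $n=\exp(v)\sigma(\bar n)$, with $v\in\fa$ and $\sigma$ a polynomial section. Then $n^{-1}\dot n=\Ad(\sigma)^{-1}\dot v+\sigma^{-1}\dot\sigma$. So the system consists of the quotient system and an equation
\[
\dot v\in a(\bar n,\bar u)+\Ad(\sigma(\bar n))\,\mf w(\bar u).
\]
As $\bar n$ and $\bar u$ vary independently, the subspaces on the right span the ideal generated by the $\mf w(\bar u)$, which is $\fa$. Apply Lemma \ref{linear} over the field of the quotient.
\end{proof}

\begin{cor}\label{graded}
The invariant system $(N,\fd)$ is rationally flat in each of the following cases.
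\begin{enumerate}
\item $\n=\fd\oplus[\fd,\fd]$ with $[\fd,\fd]$ central.
\item $\n=\n^0\oplus\n^1$ is a $\mathbb Z$-grading with degrees $0$ and $1$ only, $\fd$ is graded, and the quotient by $\exp\n^1$ is rationally flat.
\end{enumerate}
\end{cor}

\begin{proof}
Use Proposition \ref{lift} with $\mf w=\fa\cap\fd$. In (1), take $\fa=\R\xi+[\xi,\fd]$ for a nonzero $\xi\in\fd$, and induct on $\dim\fd$. In (2), take $\fa=\n^1$. It is abelian, and it is spanned by brackets of homogeneous elements of $\fd$ of which exactly one has degree $1$.
\end{proof}

Let $\F$ be $\R$, $\C$ or $\mathbb H$, and let $*$ denote the conjugate transpose. An instance of (1) is
\begin{equation}\label{steptwo}
\dot\Theta=\zeta\dot\zeta^*-\dot\zeta\zeta^*,\qquad\zeta\in\F^l,\quad\Theta=-\Theta^*.
\end{equation}
A Cayley transform identifies \eqref{steptwo} with the equations of a parallel normal frame in the sense of Bishop \cite{Bi}.

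\begin{lem}\label{cayley}
Let $B=(b,B_2)$ be a curve of $l\times(1+l)$ matrices over $\F$ with $I-B_2$ invertible. Let $\varepsilon=\pm1$ and $B^\dagger=(\varepsilon b,B_2)^*$. Put $C=(I-B_2)^{-1}$ and $\beta=Cb$. Then
\[
BB^\dagger=I,\ \ \dot BB^\dagger=0\quad\Longleftrightarrow\quad C+C^*=I+\varepsilon\beta\beta^*,\ \ \dot C=\varepsilon\dot\beta\beta^*.
\]
In particular the system on the left is flat.
\end{lem}

\begin{proof}
We have $CB=(\beta,C-I)$. Hence
\[
C(BB^\dagger-I)C^*=\varepsilon\beta\beta^*+I-C-C^*.
\]
When this vanishes, differentiating $CB$ gives $C\dot BB^\dagger C^*=\varepsilon\dot\beta\beta^*-\dot C$. The system on the right is \eqref{steptwo} with $\zeta=\beta$ and $\Theta=\varepsilon(C^*-C)$.
\end{proof}

\section{Rotations and Scalings of the Controls}\label{isotropySect}

\begin{thm}\label{rotations}
Let $(G,\fd)$ be an invariant system with $m=\dim\fd\ge2$. Suppose that, for some inner product on $\fd$, every element of $O(\fd)$ extends to an automorphism of $\g$. Then the system is \dfl\ if and only if $\g=\fd+[\fd,\fd]$, and in that case it is flat.
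\end{thm}

\begin{proof}
Put $\fd^2=\fd+[\fd,\fd]$. If the system is \dfl, Theorem \ref{obstruction} gives independent $U,\xi\in\fd$ with $[\xi,[U,\xi]]\in\fd^2$. Adding a multiple of $\xi$ to $U$ and rescaling, we may take them orthonormal. Since $O(\fd)$ is transitive on orthonormal pairs, the inclusion holds for all $U$ and $\xi$. So $[x,[y,z]]$ is alternating in $x,y,z\in\fd$ modulo $\fd^2$, and the Jacobi identity forces it to lie in $\fd^2$. Thus $\fd^2=\g$.

Conversely, let $\fd^2=\g$. The automorphism extending $-1$ has eigenspaces $\fd$ and $[\fd,\fd]$. The $O(\fd)$-module $\Lambda^2\fd$ is irreducible, so $[\fd,\fd]$ is $0$ or $\Lambda^2\fd$. By invariance there is a constant $\kappa$ with
\[
[[x,y],z]=\kappa\bigl(\langle y,z\rangle x-\langle x,z\rangle y\bigr).
\]
If $\kappa=0$, Corollary \ref{graded}(1) applies. Otherwise $\g$ is $\mf{so}(m+1)$ or $\mf{so}(1,m)$, and $\fd$ is the standard complement of $\mf{so}(m)$. Let the rows of $B$ be the last $m$ columns of $g$. The system then reads $BB^\dagger=I$, $\dot BB^\dagger=0$, which is flat by Lemma \ref{cayley}.
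\end{proof}

For example, a sphere rolling on $\R^m$ without slipping or twisting is such a system on $\R^m\times SO(m+1)$. It has step three, so it is not \dfl\ for any $m\ge2$.

Next let $\fd$ have a basis $e_1,\dots,e_m$ such that every rescaling of the $e_i$ by positive factors extends to an automorphism. The Lie algebra $\n$ is then graded by the degrees in $e_1,\dots,e_m$, and is nilpotent. Let $\Gamma$ be the directed graph on $\{1,\dots,m\}$ with an arrow $i\to j$ whenever $[e_i,[e_i,e_j]]\ne0$.

\begin{thm}\label{scalings}
If $\Gamma$ has a directed cycle, then $(N,\fd)$ is not \dfl. If $\Gamma$ has no directed cycle and $[\n,\n]$ is abelian, then $(N,\fd)$ is rationally flat.
\end{thm}

\begin{proof}
Given a cycle, pass to the quotient by the ideal generated by the $e_k$ not on it. Let $U=\sum u_ie_i$ with all $u_i\neq0$, and let $\xi=\sum c_iu_ie_i$ satisfy \eqref{goursat}. For an arrow $i\to j$, the component of $[\xi,[U,\xi]]$ along $[e_i,[e_i,e_j]]$ gives $c_i(c_j-c_i)=0$. Following the cycle, all $c_i$ are equal. So $U$ is rigid and Theorem \ref{obstruction} applies.

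If there is no cycle, choose $i$ with no outgoing arrow. When $[\n,\n]$ is abelian, the operators $\ad e_k$ commute on it. By the Jacobi identity, every bracket of generators that involves $e_i$ is then a combination of terms $\ad e_{k_1}\cdots\ad e_{k_l}[e_i,e_j]$. Such a term vanishes if $e_i$ occurs twice. So the degree in $e_i$ takes only the values $0$ and $1$. Apply Corollary \ref{graded}(2) and induct on $m$.
\end{proof}

\section{Control Systems of Real Semisimple Lie Algebras}\label{iwasawaSect}

Let $\g$ be a noncompact real semisimple Lie algebra, with restricted root spaces $\g_\beta$ and simple restricted roots $\alpha_1,\dots,\alpha_q$. Complex Lie algebras are included, regarded as real. Put
\[
\n=\bigoplus_{\beta>0}\g_\beta,\qquad\fd=\bigoplus_{i=1}^q\g_{\alpha_i}.
\]
We call $(N,\fd)$ the \emph{Iwasawa system} of $\g$. It is the restriction to an open cell of the canonical $G$-invariant distribution on the full real flag manifold, so all of $\g$ acts on it by infinitesimal symmetries. Its symbol algebra is $\n$, graded by height \cite{Ya}.

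\begin{thm}\label{iwasawa}
The Iwasawa system of $\g$ is \dfl\ if and only if the restricted root system has no component of type $G_2$, $F_4$ or $E_8$. When this holds the system is rationally flat, except possibly if $\g$ has a factor $\mf{su}(p,q)$ or $\mf{sp}(p,q)$ with $p-2\ge q\ge2$.
\end{thm}

The system is a product over the simple factors of $\g$, and submersive formulas project to the factors. We may therefore take $\g$ simple, provided that in the negative cases we exclude all submersive formulas.

The restricted root systems and their multiplicities are listed in \cite[Appendix C]{Kn}. Every nonzero $x\in\g_\beta$ belongs to an $\mf{sl}_2$-triple $(x,\beta^\vee,x')$ with $x'\in\g_{-\beta}$ \cite[Proposition 6.52]{Kn}. Consequently
\begin{equation}\label{sl2}
\begin{aligned}
&(\ad x)^j\text{ is injective on }\g_\gamma&&\text{if }\langle\gamma,\beta^\vee\rangle\le-j,\\
&[x,\g_\gamma]=\g_{\gamma+\beta}&&\text{if }\langle\gamma,\beta^\vee\rangle\ge-1.
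\end{aligned}
\end{equation}

\subsection{Types $A$, $B$, $C$, $D$, $E_6$ and $E_7$}

\begin{prop}\label{cominuscule}
Let a nilpotent Lie algebra $\n$ be graded by the positive roots of a reduced root system with no component $G_2$, $F_4$ or $E_8$. If $\fd$ is graded and generates $\n$, then $(N,\fd)$ is rationally flat.
\end{prop}

\begin{proof}
In each allowed type some simple root $\alpha$ has coefficient $1$ in the highest root. The coefficient of $\alpha$ is then a grading as in Corollary \ref{graded}(2). Deleting $\alpha$ from the Dynkin diagram leaves only allowed components, so the quotient is rationally flat by induction on the rank.
\end{proof}

For these types the proposition also covers the canonical systems on all partial flag manifolds.

\subsection{Types $G_2$, $F_4$ and $E_8$}
The simple algebras in question are the split and complex forms of $G_2$, $F_4$ and $E_8$, together with $\mf e_{6(2)}$, $\mf e_{7(-5)}$ and $\mf e_{8(-24)}$, whose restricted root system is $F_4$. Take $\K=\C$ for the complex forms and $\K=\R$ otherwise. All root spaces are lines over $\K$, except the short root spaces of the last three algebras.

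By Theorem \ref{obstruction} it suffices to prove the following.

\begin{prop}\label{rigid}
For these algebras every $U=\sum u_i$ with $0\ne u_i\in\g_{\alpha_i}$ is rigid.
\end{prop}

Let $\xi=\sum x_i$, with $x_i\in\g_{\alpha_i}$, satisfy \eqref{goursat}. Write $x_i=c_iu_i$ when $\g_{\alpha_i}$ is a line. For a path $i,j,k$ in the Dynkin diagram, the component of $[\xi,[U,\xi]]$ of weight $\alpha_i+\alpha_j+\alpha_k$ gives
\begin{equation}\label{path}
2[x_i,[u_j,x_k]]=[x_i,[x_j,u_k]]+[u_i,[x_j,x_k]].
\end{equation}
For a multiple bond with $\alpha_i$ long and $\alpha_j$ short, the weight $\alpha_i+2\alpha_j$ gives
\begin{equation}\label{bond}
[x_j,[c_iu_j-x_j,u_i]]=0.
\end{equation}

\begin{lem}\label{node}
Let $J$ be a connected subdiagram with at least two nodes and highest root $\theta$. Suppose that exactly one simple root $\alpha_i$ of $J$ is not orthogonal to $\theta$, and that $\alpha_i$ is long. If $x_j=0$ for all other $j\in J$, then $x_i=0$.
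\end{lem}

\begin{proof}
The coefficient of $\alpha_i$ in $\theta$ is $2$. Let $d+2$ be the height of $\theta$, and put $e=\sum_{j\in J\setminus i}u_j$. Choose $h=\sum_{j\in J\setminus i}n_j\alpha_j^\vee$ with $\alpha_j(h)=2$ for $j\in J\setminus i$. Then $(e,h,\sum n_ju_j')$ is an $\mf{sl}_2$-triple. From $\theta(h)=0$ we get $\alpha_i(h)=-d$.

If $x_i\neq0$, it follows that $(\ad e)^dx_i\ne0$. This vector lies in $\g_{\theta-\alpha_i}$, because $\theta-\alpha_i$ is the only root of $J$ of height $d+1$. Since $\langle\theta-\alpha_i,\alpha_i^\vee\rangle=-1$, property \eqref{sl2} gives $[x_i,(\ad e)^dx_i]\ne0$. But this is the component of weight $\theta$ in $[\xi,(\ad U)^d\xi]$, which vanishes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
\emph{Type $G_2$.} Let $\alpha_1$ be short. By \eqref{bond}, $c_1(c_2-c_1)=0$. If $c_1=0$, Lemma \ref{node} gives $c_2=0$. In either case $c_1=c_2$.

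\smallskip
\emph{Type $F_4$.} Number the nodes $1,2,3,4$ along the diagram, with $\alpha_1,\alpha_2$ long. After cancelling maps that are injective by \eqref{sl2}, equations \eqref{path} and \eqref{bond} become
\begin{gather*}
(2c_1-c_2)x_3=c_1c_2u_3,\qquad[x_3,[c_2u_3-x_3,u_2]]=0,\\
2c_2[u_3,x_4]=c_2[x_3,u_4]+[x_3,x_4].
\end{gather*}
If $c_1c_2\ne0$, the first equation makes $x_3$ a nonzero multiple of $u_3$. The second gives $x_3=c_2u_3$, and then $c_1=c_2$ and $x_4=c_2u_4$. So $\xi=c_2U$.

If $c_1=0\ne c_2$, then $x_3=x_4=0$. This contradicts Lemma \ref{node} for $J=\{1,2,3\}$ and $i=2$.

If $c_2=0$, then $(\ad x_3)^2u_2=0$, so $x_3=0$ by \eqref{sl2}. Thus $\xi=x_1+x_4$. Put $A=\ad u_3$ and $z=[u_2,x_1]$. From $[z,x_4]=0$ and $A^2x_4=0$ we get $[x_4,A^2z]=2[Az,Ax_4]$. The component of $[\xi,(\ad U)^3\xi]$ of weight $\alpha_1+\alpha_2+2\alpha_3+\alpha_4$ is therefore
\begin{align*}
[x_1,A[u_2,Ax_4]]+[x_4,A^2z]&=-[Az,Ax_4]+[x_4,A^2z]\\
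&=\tfrac12[x_4,A^2z].
\end{align*}
By \eqref{sl2} it vanishes only if $x_1=0$ or $x_4=0$. Since $\alpha_2+\alpha_3+2\alpha_4$ is not a root, the component of weight $\alpha_2+2\alpha_3+2\alpha_4$ is
\[
[x_4,A[u_2,Ax_4]]=(\ad Ax_4)^2u_2 .
\]
By \eqref{sl2} this forces $x_4=0$. Lemma \ref{node} for the whole diagram then gives $x_1=0$.

\smallskip
\emph{Type $E_8$.} Use the chain $1,3,4,5,6,7,8$, with $2$ joined to $4$. Equation \eqref{path} reads $2c_ic_k=c_j(c_i+c_k)$.

Suppose two adjacent coefficients are nonzero. The equation then makes all coefficients nonzero, and the $1/c_i$ form an arithmetic progression along every path. The three paths with middle node $4$ give $c_2=c_3=c_4=c_5$. Hence all $c_i$ are equal.

Otherwise the same equation shows that nodes with $c_i\ne0$ are at distance at least three from each other. Lemma \ref{node} for
\[
(i,J)=(4,\{2,\dots,5\}),\quad(3,\{1,\dots,5\}),\quad(5,\{2,\dots,6\})
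\]
gives $c_3=c_4=c_5=0$. The component of $[\xi,(\ad U)^3\xi]$ of weight $\alpha_2+\dots+\alpha_6$ is now
\begin{multline*}
[x_2,[u_3,[u_4,[u_5,x_6]]]]+2[x_6,[u_3,[u_5,[u_4,x_2]]]]\\
=-[x_2,[u_3,[u_4,[u_5,x_6]]]].
\end{multline*}
So $c_2c_6=0$. The same computation in $\{1,\dots,5\}$ gives $c_2c_1=0$. Finally apply Lemma \ref{node}, in this order, to
\begin{gather*}
(2,\{1,\dots,6\}),\quad(6,\{2,\dots,7\}),\quad(7,\{2,\dots,8\}),\\
(1,\{1,\dots,7\}),\quad(8,\{1,\dots,8\}).
\end{gather*}
These subdiagrams have types $E_6,D_6,D_7,E_7,E_8$, and we obtain $\xi=0$.
\end{proof}

\subsection{Type $BC$}
The remaining algebras are $\mf{su}(p,q)$ and $\mf{sp}(p,q)$ with $p>q$, $\mf{so}^*(4q+2)$, $\mf e_{6(-14)}$ with $q=2$, and $\mf f_{4(-20)}$ with $q=1$. Put
\[
\mf t=\bigoplus_{i<j}\g_{\epsilon_i-\epsilon_j},\qquad\mf v=\bigoplus_i\g_{\epsilon_i},\qquad\n'=\mf v\oplus[\mf v,\mf v].
\]
Then $\n'$ has step two and $\n=\n'\rtimes\mf t$. Write $n=n'T$ with $T\in\exp\mf t$. The Iwasawa system becomes
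\begin{equation}\label{split}
T^{-1}\dot T\in\fd\cap\mf t,\qquad(n')^{-1}\dot n'\in\Ad(T)\g_{\epsilon_q}.
\end{equation}
For $q=1$ it is rationally flat by Corollary \ref{graded}(1). The next two propositions complete the proof of Theorem \ref{iwasawa}.

\begin{prop}
The Iwasawa system of $\mf e_{6(-14)}$ is rationally flat.
\end{prop}

\begin{proof}
Here $\dim\mf t=6$, $\dim\g_{\epsilon_i}=8$ and $\dim\g_{2\epsilon_i}=1$. With $T=\exp a$, the curve $a(t)$ is unconstrained and \eqref{split} says
\[
(n')^{-1}\dot n'=u+[a,u],\qquad u\in\g_{\epsilon_2}.
\]
For $u\ne0$ the map $a\mapsto[a,u]$ is injective by \eqref{sl2}. So $a$ is a rational function of the velocity of $n'$. We may therefore work on $N'$, with admissible velocities $u+[\mf t,u]$.

By \eqref{sl2} the bracket on $\g_{\epsilon_1}$ is a symplectic form. Choose a Lagrangian subspace $\ell$ with $\ell+[\mf t,u]=\g_{\epsilon_1}$ for one nonzero $u$, and hence for generic $u$. Then
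\[
\fa=\ell\oplus\g_{\epsilon_1+\epsilon_2}\oplus\g_{2\epsilon_1}
\]
is an abelian ideal of $\n'$, and by \eqref{sl2} it is generated by $\ell$. Every generic vector of $\mf v/\ell$ lifts to an admissible velocity. The quotient system is thus of the kind in Corollary \ref{graded}(1). The lifts form an affine plane with direction $\mf w(u)=\ell\cap[\mf t,u]$.

For $a\ne0$ the map $\ad a:\g_{\epsilon_2}\to\g_{\epsilon_1}$ is bijective. The rational map
\[
\ell\times\mf t\dashrightarrow\g_{\epsilon_2},\qquad(x,a)\mapsto(\ad a)^{-1}x,
\]
is onto, because $\mf w(u)\neq0$ for every $u\ne0$. So a generic $x\in\ell$ lies in $\mf w(u)$ for some generic $u$. These planes therefore span $\ell$, and Proposition \ref{lift} applies.
\end{proof}

\begin{prop}
The Iwasawa systems of $\mf{su}(p,q)$ and $\mf{sp}(p,q)$, $p>q$, are \dfl. They are rationally flat if $p=q+1$, and so is the Iwasawa system of $\mf{so}^*(4q+2)$.
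\end{prop}

\begin{proof}
For the three families let $(\F,k)$ be $(\C,p-q)$, $(\mathbb H,p-q)$ and $(\mathbb H,1)$ respectively. Then $\mf v$ is the space of $q\times k$ matrices over $\F$, and $\g_{\epsilon_q}$ is its last row. The element $T$ is a unit upper triangular matrix acting on the left.

Let $X$ be the $\mf v$-coordinate of $n'$, and let $\tau_j$ be the columns of $T$. Then \eqref{split} says that $n'$ is a trajectory of $(N',\mf v)$ and that
\[
\dot X\in\tau_q\F^{1\times k},\qquad\dot\tau_j\in\tau_{j-1}\F\quad(2\le j\le q).
\]
A generic curve with $\operatorname{rank}\dot X=1$ determines $\tau_q,\tau_{q-1},\dots$ successively and rationally, and no further condition arises. So the Iwasawa system is birationally equivalent to $(N',\mf v)$ with the constraint $\operatorname{rank}\dot X=1$. For $k=1$ this constraint is empty, and Corollary \ref{graded}(1) applies.

Let $k\ge2$. In suitable coordinates the system is
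\begin{equation}\label{rankone}
\operatorname{rank}\dot X=1,\qquad\dot Z=X\dot X^*-\dot XX^*,\qquad Z=-Z^*.
\end{equation}
Adjoin a $(k-1)\times k$ matrix $B$ subject to
\begin{equation}\label{frame}
BB^*=I,\qquad\dot BB^*=0,\qquad\dot XB^*=0.
\end{equation}
Let $\mu$ be a unit vector spanning the rows of $\dot X$. Then \eqref{frame} says that the rows of $B$ are initially an orthonormal basis of $\mu^\perp$, and that $\dot B=-B\dot\mu^*\mu$. Thus every trajectory of \eqref{rankone} lifts. The jets of the extended system form a bundle over those of \eqref{rankone}, with these bases as fibre, and the two systems have the same number of controls. It therefore suffices to show that the extended system is flat.

Use $C$ and $\beta$ from Lemma \ref{cayley}, with $\varepsilon=1$. Write $X=(x,Y)$, where $x$ is the first column, and put
\[
S=YC,\qquad w=x+Sb,\qquad P=(w,S).
\]
Then $X=P-SB$. Given the first two equations of \eqref{frame}, we have
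\[
\dot XB^*C^*=\dot w\beta^*+\dot S(C^*-I)-\dot SC^*=\dot w\beta^*-\dot S.
\]
So the third equation is $\dot S=\dot w\beta^*$. It also gives $\dot PB^*=\dot S$. Using $PB^*=XB^*+S$, we obtain
\begin{align*}
X\dot X^*=P\dot X^*&=P\dot P^*+\dot SS^*-\tfrac{d}{dt}(PB^*S^*)\\
&=w\dot w^*-\tfrac{d}{dt}(XB^*S^*).
\end{align*}
Define
\[
\zeta=\begin{pmatrix}w\\ \beta\end{pmatrix},\qquad
\Theta=\begin{pmatrix}Z+XB^*S^*-SBX^*&w\beta^*-2S\\ 2S^*-\beta w^*&C^*-C\end{pmatrix}.
\]
Since $C+C^*=I+\beta\beta^*$, this is a birational change of variables. The identities above show that it turns the extended system into \eqref{steptwo}, with $l=q+k-1$, which is flat.
\end{proof}

In the exceptional cases the obstruction disappears in the first quotient.

\begin{cor}
Let $\g$ be simple with restricted root system $G_2$, $F_4$ or $E_8$ and highest root $\theta$. The quotient of its Iwasawa system by $\exp\g_\theta$ is rationally flat.
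\end{cor}

\begin{proof}
The simple root not orthogonal to $\theta$ has coefficient $0$ or $1$ in every other positive root. Deleting it leaves $A_1$, $C_3$ or $E_7$. Apply Corollary \ref{graded}(2) and Proposition \ref{cominuscule}.
\end{proof}

\section{Extended Examples}\label{examples}

\begin{exmp}[PVTOL]
With constants normalized as in \cite{KV}, the PVTOL system is
\[
\ddot x=-u_1\sin\theta+hu_2\cos\theta,\quad\ddot z=u_1\cos\theta+hu_2\sin\theta-1,\quad\ddot\theta=u_2.
\]
Put $y_1=x-h\sin\theta$ and $y_2=z+h\cos\theta+t^2/2$. Eliminating the controls leaves the single equation $\ddot y_1=-\ddot y_2\tan\theta$. It says precisely that
\[
n=\begin{pmatrix}1&t&y_2&y_1\\0&1&\dot y_2&\dot y_1\\0&0&1&-\tan\theta\\0&0&0&1\end{pmatrix}^{-1}
\]
is a trajectory of the Iwasawa system of $\mf{sl}(4,\R)$. So the PVTOL is a prolongation of that system, with one coordinate used as time.
\end{exmp}

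\begin{exmp}[Dimensions do not decide]
The algebras $\mf e_{6(6)}$ and $\mf e_{6(2)}$ are both quasi-split, so their graded algebras $\n$ have the same complexification. Both Iwasawa systems have $36$ states and $6$ controls, and each admits a $78$-dimensional simple algebra of symmetries. Generic ranks of derived and Cauchy bundles are unchanged by complexification, so the two systems also have the same refined derived type in the sense of \cite{KV}. Their restricted root systems are $E_6$ and $F_4$. By Theorem \ref{iwasawa}, the first system is flat and the second is not \dfl.
\end{exmp}

\begin{exmp}[Flatness without linearizable quotients]
The group $U(n)$ is a finite cover of the full flag manifold of $\mf{sp}(2n,\R)$. By Theorem \ref{iwasawa} it carries a flat, left-invariant, driftless system with $n$ controls. Let $n\ge3$. A compact simple Lie algebra with a proper subalgebra of codimension $d$ has dimension at most $d(d+1)/2$. Hence $\mf{su}(n)$ has no proper subalgebra of codimension at most $n$, and $\mf u(n)$ has no subalgebra of codimension $n$.

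The quotient by a control admissible subgroup of $U(n)$ is driftless and bracket generating, and it has $n$ controls \cite{KV}. If it were static feedback linearizable, its control distribution would be integrable, so it would have exactly $n$ states. This is impossible.

Nor does $U(n)$ act by point transformations on any flat output. Such an action of $\mf{su}(n)$, with orbits of dimension at most $n$, would be trivial. It would then be trivial on the states as well.
\end{exmp}

\section{Open Questions}

Three points are not settled here. For $\mf{su}(p,q)$ and $\mf{sp}(p,q)$ with $p-2\ge q\ge2$, the compensator \eqref{frame} is not endogenous, and we do not know whether the Iwasawa system is flat. We have not classified the systems on partial flag manifolds for the restricted types $BC$, $G_2$, $F_4$ and $E_8$. Finally, suppose the controls can be rescaled independently but $[\n,\n]$ is not abelian. Is the system \dfl\ only when it can be built by repeated use of Corollary \ref{graded}(2)?

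\end{document}
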